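# Random Stochastic Reservoir Computers Have Polynomial Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reservoir of $n$ noisy bits has $2^n$ output probabilities, and it has been proposed that noise leaves only polynomially many of them useful for learning. Reservoirs that correct their own errors violate this restriction. We prove it for the standard untrained reservoir: a recurrent network of threshold units with fixed Gaussian weights, at every gain and every positive noise level. The results hold for arbitrary readouts, arbitrary input sequences, and running times up to $\exp(n^c)$. The network remembers its last $\Theta(\log n)$ inputs, and no post-processing recovers more. With $q$ separated input levels, its information processing capacity (IPC), summed over all tasks with delays up to $n^c$, is $q^{\Theta(\log n)}$. The fat-shattering dimension of the class of all bounded readouts obeys the same law. Both are polynomial for a fixed alphabet. The proof does not require individual trajectories to contract, and so it covers the chaotic regime.

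## I. Introduction

A reservoir computer drives a fixed dynamical system with a signal and trains only a readout [2]. If the system consists of $n$ noisy bits, the readout can use every product of those bits, or equivalently all $2^n$ bitstring probabilities [4, 6]. The usefulness of such a device depends on how much of this space survives the noise.

Polloreno [1] argued that a physical stochastic reservoir has polynomial IPC even with exponential post-processing, and later work builds on that conclusion [7]. Some further hypothesis is needed. Arrange noisy threshold units in layers of width $C\log n$, feed a binary input to the first layer, and let every other unit take the majority of the preceding layer, as in [8]. This circuit has polynomial size and finite memory. It stores $\Omega(n/\log n)$ inputs reliably, so its IPC is $2^{\Omega(n/\log n)}$.

Reservoirs are usually drawn at random and then left alone, and that is the hypothesis we adopt. The answer is not evident in this case. At high gain a random network amplifies small perturbations, and it spreads each input over all its units much as a random code does. An old input might therefore persist in high-order correlations, long after it has vanished from every linear readout.

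Our first result, Theorem IV.4, shows that this does not happen. The memory is $\Theta(\log n)$ in total variation. Moreover, for a fixed alphabet, all output distributions lie under one measure of polynomial mass, up to an error $\exp(-n^c)$. Theorem IV.5 deduces the bound on the IPC. Our second result, Theorem V.2, gives the corresponding bound on the fat-shattering dimension. Both bounds are optimal up to the constant in the exponent.

## II. Background

The IPC was introduced in [3], and its noisy form and eigentasks were developed in [4, 5]. Memory in random networks has mostly been studied by mean-field theory [9–11], which has rigorous versions on bounded time intervals [12]. That theory describes overlaps and linear readouts. It does not bound what an arbitrary function of all $n$ bits can recover.

Existing bounds for arbitrary readouts use other hypotheses. Signal propagation bounds need noise that is strong relative to the fan-in [13]. The memory ceiling of Baumann, Stein and Linnhoff-Popien [14] also uses hypercontractivity, but it is exponential in the entropy removed per step, which here can be of order $n$. Forgetting at logarithmic depth has been studied for noisy random circuits [15, 16], whose gates are redrawn in every layer. A reservoir reuses the same weights at every step, and the readout may depend on them. This dependence is the main difficulty below.

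We use Bolthausen's Gaussian conditioning [17] and an interpolation in the style of Guerra and Toninelli [18]. Our treatment of correlations between noises at different times adapts an idea of Hadar, Liu, Polyanskiy and Shayevitz [19].

We also use the Hoeffding, Bernstein and Hanson–Wright inequalities, and three Gaussian facts.

1. **Nelson [20].** If standard Gaussian vectors $U,g$ are jointly Gaussian with cross-covariance $rI$, where $|r|\le\alpha$, then $\|\mathbb E[f(g)\mid U]\|_2\le\|f\|_{1+\alpha^2}$.
2. **Gebelein [21].** Functions of two jointly Gaussian variables with correlation $r$ have correlation at most $|r|$ in absolute value.
3. **Nearby Gaussians.** Let $P=N(h,aI_n)$ and $P'=N(h',a'I_n)$, with $a,a'$ bounded below and $|h-h'|+|a-a'|\le n^{-8}$. Comparing densities gives $P(E)\le2P'(E)+e^{-n}$ for every event $E$.

Constants $c,C>0$ depend only on the parameters $\sigma,u_{\max},d$ defined below, and $n$ is large. We put
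$$L=\lceil C_0\log n\rceil,\qquad \ell=n^{\varepsilon},$$
with $C_0$ large and $\varepsilon$ small.

An event is *overwhelming* if, for each $K$, it fails with probability at most $\exp(-\ell^K)$ when $\varepsilon$ is small in terms of $K$. We write $A\prec B$, or $A=O_\prec(B)$, if the bound $|A|\le\ell^{C_K}B$ fails with at most this probability, where $C_K$ is independent of $\varepsilon$. Since $\varepsilon$ can be replaced by $K\varepsilon$, it suffices to prove failure probability $Ce^{-\ell}$. We use finitely many values of $K$ and fix $\varepsilon$ at the end.

Such bounds survive unions of $\ell^{O(1)}$ events. By Markov's inequality they also survive conditional expectation, when $B\ge n^{-C}$ is deterministic and $\mathbb EA^2\le\exp(\ell^{O(1)})$. All estimates are uniform in the inputs, times and interpolation parameters.

## III. Reservoir Computers

**Definition III.1.** Let $G\in\mathbb R^{n\times n}$ and $V\in\mathbb R^{n\times d}$ have independent standard Gaussian entries, and put $J=G/\sqrt n$. Fix $\sigma>0$ and an initial state $X_0\in\{\pm1\}^n$ that does not depend on the weights. The *random stochastic reservoir* is
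$$H_{t+1}=JX_t+Vu_{t+1}+\sigma\xi_{t+1},\qquad X_{t+1}=\operatorname{sign}H_{t+1},$$
where the $\xi_t$ are independent standard Gaussian vectors.

The inputs come from an alphabet of $q$ vectors of norm at most $u_{\max}$, with $2\le q\le n^{\log n}$. The alphabet is *separated* if its letters are at least $n^{-1/16}$ apart. For an input word $u$, we write $p_u$ for the law of the final state given $G,V$.

Multiplying $J$ by a gain is equivalent to dividing $\sigma$ and the inputs by that gain, so every gain is covered. Every fixed alphabet is separated.

**Definition III.2** [1, 3, 4]. Let the input word be random, and let $X$ be the final state. With all $2^n$ monomials available, the capacity for a task $f(u)$ is $\|\mathbb E[f\mid X]\|_2^2/\|f\|_2^2$. Summing over an orthonormal basis of functions of the last $h$ letters gives
$$\mathrm{IPC}_h=\sum_y\frac{\mathbb E\,\bar p(y)^2}{\mathbb E\,\bar p(y)},\qquad \bar p=\mathbb E[p_u\mid\text{last }h\text{ letters}].\tag{1}$$
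Here the weights are held fixed. The *eigentask capacities* $c_1\ge c_2\ge\cdots$ are the squared singular values of the map $w\mapsto\mathbb E[w(X)\mid u]$ between the corresponding $L^2$ spaces.

We will compare the reservoir with a trajectory in which the fluctuations are replaced by fresh noise.

**Definition III.3.** For $|z|^2\le n$ and a standard Gaussian $N$, let
$$T_u(z)_i=\mathbb E_N\operatorname{sign}\Big((Jz+Vu)_i+\sqrt{\sigma^2+1-|z|^2/n}\;N\Big).$$
The *mean-field trajectory* is $m_0=X_0$, $m_{t+1}=T_{u_{t+1}}(m_t)$. Put $Y_t=X_t-m_t$ and $v_t=1-|m_t|^2/n$.

Given a time $s$ and $\theta\in[0,1]$, the *interpolated run* is
$$H_{t+1}=Jm_t+Vu_{t+1}+\theta_tJY_t+\sigma_t\xi_{t+1},\qquad \sigma_t^2=\sigma^2+(1-\theta_t^2)v_t,\tag{2}$$
where $\theta_s=\theta$ and $\theta_t=1$ for $t\ne s$.

At $\theta=1$ this is the reservoir. At $\theta=0$ the future is independent of $X_s$, given the weights.

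An *exploration* is a sequence of $\ell^{O(1)}$ queries $z\mapsto Jz$. Each query may depend on $V$, on independent randomness, and on earlier answers. Runs and mean-field trajectories are examples. If $e_1,e_2,\dots$ is the Gram–Schmidt basis of the queries, then the $Ge_j$ are independent standard Gaussian vectors. Conditionally on the exploration, $G$ remains standard Gaussian on the orthogonal complement of its span [17].

The next two lemmas concern words of length at most $\ell$. They are proved in the appendices.

**Lemma III.4.** *There are $\kappa<1$ and $0<c_*\le1/4$ such that the following events are overwhelming. The initial states may be produced by an exploration.*

*(a) We have $v_t\ge1-\kappa$ for $t\ge1$. Two mean-field trajectories whose last $\tau$ inputs agree end within distance $C\sqrt n\,\kappa^\tau$.*

*(b) For $t<s$, the Jacobian $\Theta_t$ of $m_s$ with respect to an additive change of the field $Jm_t$ satisfies*
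$$\|\Theta_t\|_F\le C\sqrt n\,\kappa^{s-t},\qquad\|\Theta_t\|\le n^{1/2-c_*}.$$

*(c) For a separated alphabet, two trajectories whose last $\lfloor c\log n\rfloor$ inputs are not identical end at least $n^{1/4}$ apart.*

**Lemma III.5.** *Consider an interpolated run. In (b) and (c), assume $t_0=s-L\ge0$.*

*(a) Let $\Pi$ project onto the span of an exploration that contains the $m_t$ and does not use the noise of the run. Then $|\Pi Y_t|\prec1$. Also $Y_t\cdot Y_{t'}\prec\sqrt n$ for $t\ne t'$.*

*(b) We have $Y_s\cdot z\prec|z|$ uniformly over the span of any exploration that does not use the noise of the run after $t_0$.*

*(c) Let $|t-s|\le L/2$. Let $Z$ be $Y_s\cdot m_t/\sqrt n$, or $Y_s\cdot X_t/\sqrt n$ with $t\ne s$. With overwhelming probability,*
$$\mathbb P(|Z|>x\mid G,V,X_{t_0})\le Ce^{-cx^2}+e^{-\ell^2}\quad\text{for all }x\ge0.$$

## IV. Random Reservoirs have Polynomial Capacity

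The argument has two stages. Hypercontractivity first reduces the information about the past from order $n$ to a small power of $n$. That would still permit a superpolynomial IPC. The interpolation (2) then reduces it to a constant.

**Lemma IV.1.** *There is $\rho<1$ with the following property. For an interpolated run, times $1\le t\le k\le\ell$, and a $\sigma$-field $\mathcal F$ containing $G,V$,*
$$\log\frac{\mathbb P(X_k=y\mid G,V,H_t)}{\mathbb P(X_k=y\mid\mathcal F)}\bigg|_{y=X_k}\le3n\rho^{k-t}+O_\prec(1).$$

*Proof.* Condition on $V$ and all the $m_t,Jm_t$, and let $\Pi$ project onto the span of the $m_t$. We may assume that $v_t\ge1-\kappa$ for $t\ge1$, that $\|J\Pi\|\le3$, and that $\|V\|\le C\sqrt n$. Then $\|G\|\le C\sqrt n$ except with probability $e^{-cn}$. Write
$$H_t=Jm_{t-1}+Vu_t+\sqrt{\sigma^2+v_{t-1}}\,g_t.$$

Let $\mathbb P_j$ be the law of a run started at time $j$, with $g_j$ standard Gaussian and independent of $G$. Under this law, $Y_j$ has independent centered coordinates. The true law is $\mathbb P_1$.

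Let $p^t_G(y\mid g)$ be the probability of $X_k=y$ given $g_t=g$, and let $\nu^t_G(y)$ be its Gaussian average. Put
$$\iota_t=\log\big[p_G^t(X_k\mid g_t)/\nu^t_G(X_k)\big].$$
It suffices to bound $\iota_t$. Indeed, by Markov's inequality, $\nu_G^t(y)\le e^\ell\,\mathbb P(X_k=y\mid\mathcal F)$ at $y=X_k$, except with probability $e^{-\ell}$.

Let $\chi_j$ be the event that $|\Pi Y_t|\le\Omega$ and $|Y_t\cdot Y_{t'}|\le\Omega\sqrt n$ for all $t\neq t'$ in $[j,k]$. By Lemma III.5(a), we can choose $\Omega=\ell^C$ so that $\chi_1$ fails with probability at most $e^{-\ell}$. Set
$$\beta=\ell^4\Omega^2,\qquad\delta_k=e^{-\beta},\qquad\delta_j=e^{C\ell^2\Omega^2}\delta_{j+1}^{1-1/\ell}.$$
Then $\delta_1\le\exp(C\ell^3\Omega^2-\beta/4)\le e^{-\ell}$. By downward induction on $j$, we find numbers $I_{j,t}$ such that
$$\mathbb P_j(\chi_j,\ \iota_t>I_{j,t})\le\delta_j\qquad(j\le t\le k).\tag{3}$$
There are $2^n$ outputs, so $I_{k,k}=2n$ works. Assume (3) at $j+1$, and write $I=I_{j+1,j+1}$.

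*Step 1: detaching one direction of $G$.* Let $e$ be a unit vector in $\ker\Pi$ along $(1-\Pi)Y_j$. Take $g_j$, a copy $G'$ of $G$, and a standard Gaussian vector $U$, all independent. We can realize $G$ as
$$G=G'+(U-G'e)e^{\mathsf T}.$$

Define a second law $\mathbb Q$ by replacing $JY_j$ with $\sqrt{v_j}\,U$ in the first step and using $G'$ in all later steps. Under $\mathbb Q$, the variables $(G',g_{j+1},\dots,g_k)$ have law $\mathbb P_{j+1}$. They and $U$ are jointly independent of $g_j$.

On $\chi_j$ we have $|Y_j-\sqrt{nv_j}\,e|\le C\Omega$, because $|Y_j|^2=nv_j-2m_j\cdot Y_j$. We also have $|e\cdot Y_t|\le C\Omega$ for $t>j$. Thus, when both matrices have norm at most $C\sqrt n$, the two drifts differ by at most $C\Omega$ per step.

Stop the Gaussian likelihood ratio if this bound fails. Its $L^\ell$ norm is at most $e^{C\ell^2\Omega^2}$, so Hölder's inequality gives
$$\mathbb P_j(E\cap\chi_j)\le e^{C\ell^2\Omega^2}\,\mathbb Q(E\cap\chi_{j+1})^{1-1/\ell}+e^{-cn}.\tag{4}$$

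*Step 2: hypercontractivity.* Under $\mathbb Q$, the correlation of $U$ and $g_{j+1}$ is at most $\alpha=(1+\sigma^2)^{-1/2}$. Let $\mathbb Q^\otimes$ draw $y$ from $\nu^{j+1}_{G'}$, independently of $(g_j,U)$.

Let $f_y(g)=p_{G'}^{j+1}(y\mid g)/\nu^{j+1}_{G'}(y)$, set to zero wherever it exceeds $e^I$. Its Gaussian mean is at most one. Nelson's inequality gives
$$\|\mathbb E[f_y(g_{j+1})\mid U]\|_2^2\le e^{\rho_0I},\qquad\rho_0=\frac{2\alpha^2}{1+\alpha^2}<1.$$
By the induction hypothesis and Cauchy–Schwarz,
$$\mathbb Q(E\cap\chi_{j+1})\le\delta_{j+1}+\big(e^{\rho_0I}\,\mathbb Q^\otimes(E)\big)^{1/2}.\tag{5}$$
This holds for events in $(g_j,U,G',y)$, where $y=X_k$, and in any further variables sampled from these.

*Step 3: restoring $G$.* We claim that for $t>j$,
$$\nu^t_G(y)\ge e^{-\Gamma}\nu^t_{G'}(y),\qquad\Gamma=\beta^3(1+\sqrt I),\tag{6}$$
outside an event of $\mathbb Q(\,\cdot\cap\chi_{j+1})$-measure $C\delta_{j+1}$.

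Sample a path, marked by tildes, from $\mathbb P_t$ with matrix $G'$, conditioned to end at $y$. With $w=U-G'e$, its log likelihood ratio for $G$ against $G'$ is
$$\sum_{r=t}^{k-1}\left[\frac{\theta_r(e\cdot\tilde Y_r)(w\cdot\tilde\xi_{r+1})}{\sigma_r\sqrt n}-\frac{\theta_r^2(e\cdot\tilde Y_r)^2|w|^2}{2\sigma_r^2n}\right].\tag{7}$$
We bound its factors as follows.

- Every output has probability at least $e^{-Cn}$. Hence $|\tilde\xi_r|$, like $|w|$, is at most $C\sqrt n$ except with probability $e^{-cn}$.
- The vector $Y_j$ is independent of $G'$ and the sampled path. Hoeffding's inequality gives $|e\cdot\tilde Y_r|\le C\beta$ and $|G'e\cdot\tilde\xi_r|\le C\beta\sqrt n$ for all $r$, except with probability $e^{-\beta}$.
- Under $\mathbb Q^\otimes$, the vector $U$ is independent of the sampled path. Hence $|U\cdot\tilde\xi_r|\le C|\tilde\xi_r|\sqrt{I+\beta}$ for all $r$, except with probability $e^{-I-2\beta}$. Inequality (5) transfers this bound to $\mathbb Q$.

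Thus (7) is at least $1-\Gamma$ outside measure $C\delta_{j+1}$. By Markov's inequality, outside twice that measure, it is at least $1-\Gamma$ for half of the sampled paths. The mean of its exponential is $\nu_G^t(y)/\nu_{G'}^t(y)$, which proves (6).

*Step 4: the induction.* For $t>j$, Markov's inequality gives $p^t_G(y\mid g_t)\le e^\beta p^t_{G'}(y\mid g_t)$, except with $\mathbb Q$-probability $e^{-\beta}$. By (4) and (6), we may take
$$I_{j,t}=I_{j+1,t}+\Gamma+\beta.$$

For $t=j$, the event $p^j_G(y\mid g_j)>e^{\rho_0I+2\beta}\nu_{G'}^{j+1}(y)$ has $\mathbb Q^\otimes$-probability at most $e^{-\rho_0I-2\beta}$. Apply (5), (6) and (4) in turn. Under $\mathbb P_j$ we also have $\nu_G^{j+1}(y)\le e^\beta\nu_G^j(y)$, except with probability $e^{-\beta}$. So we may take
$$I_{j,j}=\rho_0I+\Gamma+3\beta.$$

Fix $\rho\in(\rho_0,1)$. Absorbing the square root gives $I_{j,j}\le\rho I+\beta^C$, and hence $I_{j,j}\le2n\rho^{k-j}+\beta^C$. Summing the first recursion and absorbing square roots again gives $I_{1,t}\le3n\rho^{k-t}+\beta^C$. ∎

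**Corollary IV.2.** *(a) Let $k-t\ge L$. Suppose a $\prec$ estimate holds when the run up to $t$ and the run from $X_k$ onward are drawn independently given the weights. Then it holds for the actual run.*

*(b) For $t<t'$, the vector $\mu_{t,t'}=\mathbb E[\xi_{t+1}\mid G,V,X_t,X_{t'}]$ satisfies*
$$|\mu_{t,t'}|^2\le Cn\rho^{t'-t}+O_\prec(1).$$

*Proof.* In (a), the density of the actual law with respect to the product law is at most $\exp O_\prec(1)$. This is absorbed by increasing $K$.

For (b), let $e$ be the direction of $\mu_{t,t'}$. If $\xi_{t+1}$ and $X_{t'}$ were independent given $(G,V,X_t)$, then $e\cdot\xi_{t+1}$ would be standard Gaussian. Lemma IV.1 therefore gives $(e\cdot\xi_{t+1})^2\le Cn\rho^{t'-t}+O_\prec(1)$. Its conditional expectation bounds $|\mu_{t,t'}|^2$. ∎

We now fix a block of $3L$ inputs, read between times $t_0$ and $k=t_0+3L$, and put $s=t_0+L$. Let $P(x,\cdot)$ be the transition kernel of the reservoir across the block. Let $\nu$ be the final law of the run with $\theta=0$ that starts from the all-ones state at $t_0$. Both depend only on the weights and the inputs in the block.

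**Lemma IV.3.** *Let $X_{t_0}$ and $X'_{t_0}$ be the states of two runs of length at most $\ell/2$, with independent noise and arbitrary fixed inputs. For each $M\in[e,e^\ell]$, with overwhelming probability,*
$$\sum_y\big(P(X_{t_0},y)-M\nu(y)\big)_+\le CM^{-c},\tag{8}$$
$$\|P(X_{t_0},\cdot)-P(X'_{t_0},\cdot)\|_{\rm TV}\le1-c.\tag{9}$$

*Proof.* Continue both runs through the block, with interpolation parameters $\theta$ and $\theta'$ at time $s$. Let $P_\theta$ and $P'$ be their final laws given $\mathcal F=\sigma(G,V,X_{t_0},X'_{t_0})$. We hold $\theta'$ fixed and put
$$r=P_\theta/P',\qquad O_\theta=\sum_yP'(y)\,\varphi(r(y)),$$
where $\varphi(r)$ is either $r^2/(r+M)$ or $r/(1+r)$. Both choices satisfy
$$0\le\varphi'\le1,\quad r\varphi'\le2\varphi,\quad r|\varphi''|\le2\varphi',\quad r^2|\varphi''|\le2M,\quad|\varphi-r\varphi'|\le\min(\varphi,M).\tag{10}$$

Let $\Lambda_\theta=2-\log(O_\theta+e^{-\ell})$, which lies in $(1,\ell+2]$. For $b=\pm\ell$, put $\mathcal M(\theta)=\mathbb E\Lambda_\theta^b$. We will prove
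$$|\mathcal M'(\theta)|\le C\ell\,\mathcal M(\theta).\tag{11}$$
We have $\mathcal M\ge e^{-\ell^2}$, and all integrands below have second moments at most $e^{\ell^3}$. We may therefore discard the complements of overwhelming events.

*Step 1: integration by parts.* Set
$$\psi=\varphi'(r(X_k)),\qquad\omega=\frac{\Lambda_\theta^{b-1}}{O_\theta+e^{-\ell}},\qquad F=\omega\psi.$$
By (10), $\mathbb E[\psi\mid\mathcal F]\le2O_\theta$, so $\mathbb EF\le2\mathcal M$.

Let $\Phi$ be the Gaussian density of $H_{s+1}$ given the past, and let $\nabla$ act on its mean. Then
$$\mathcal M'=-b\,\mathbb E[F\,\partial_\theta\Phi/\Phi],\qquad\partial_\theta\Phi=JY_s\cdot\nabla\Phi-\theta v_s\Delta\Phi.$$
Integrate the explicit factor $J$ by parts in $G$, holding all fields $H_t,H'_t$ fixed. Write $\hat\xi_{t+1}=\xi_{t+1}/\sigma_t$. Let $\partial$ differentiate $G$ in the direction $\hat\xi_{s+1}Y_s^{\mathsf T}/\sqrt n$, and let $\pi$ be the density of the two paths up to $t_0$. The result is
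$$\mathbb E[F\,\partial_\theta\Phi/\Phi]=\mathbb E[\partial F+F\,\partial\log\pi]+\sum_{t=t_0}^{k-1}\mathbb E[FW_t],\tag{12}$$
where
$$W_t=\frac{Y_s\cdot X_t}{n}\;\hat\xi_{s+1}\cdot\hat\xi_{t+1}\qquad(t\ne s).$$

The term $W_s$ includes the dependence of $m_s$ on $G$. With $B=\sum_{t<s}(Y_s\cdot m_t/n)\Theta_t$, it is given by
$$\Phi W_s=(1-2\theta)\frac{Y_s\cdot m_s}{n}\Delta\Phi+(1-\theta)\langle JB,\nabla^2\Phi\rangle-(1-\theta^2)\frac{B^{\mathsf T}m_s}{n}\cdot\nabla\Delta\Phi-\sum_{t<s}\frac{\Theta_t^{\mathsf T}m_t}{n}\cdot\nabla\Phi.\tag{13}$$
The first term uses the cancellation
$$Y_s\cdot(m_s+\theta Y_s)/n-\theta v_s=(1-2\theta)\,Y_s\cdot m_s/n.$$
The other three come from differentiating $m_s$ in the mean of $\Phi$, in its variance, and in $Y_s$, respectively.

*Step 2: the first expectation in (12).* This expression is linear in $\hat\xi_{s+1}$. By the Markov property we may replace that vector by $\mu=\mu_{s,s+L}/\sigma_s$, and $|\mu|\prec1$.

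The derivative of the log density of any path, marked by tildes, is then
$$\mathcal D=\sum_t\frac{Y_s\cdot\tilde X_t}{n}\,\frac{\mu\cdot\tilde\xi_{t+1}}{\tilde\sigma_t}.$$
At an interpolated step, $\tilde X_s$ is replaced by $\tilde m_s+\tilde\theta\tilde Y_s$, and there is the additional term
$$(1-\tilde\theta)\frac{\tilde\xi_{s+1}\cdot J\,\partial\tilde m_s}{\tilde\sigma_s}-(1-\tilde\theta^2)\frac{\tilde m_s\cdot\partial\tilde m_s}{n}\,\frac{|\tilde\xi_{s+1}|^2-n}{\tilde\sigma_s^2}.$$
Here $\partial\tilde m_s=\sum_{t<s}(Y_s\cdot\tilde m_t/n)\tilde\Theta_t\mu$. We claim that $\mathcal D\prec n^{-c_*}$ for three kinds of path.

(i) *A fresh continuation from $X_{t_0}$ or $X'_{t_0}$.* By Lemma III.5(b), $Y_s\cdot\tilde X_t$ and $Y_s\cdot\tilde m_t$ are $O_\prec(\sqrt n)$. Lemma III.4(b) then gives $|\partial\tilde m_s|\prec n^{-c_*}$. The fresh noise is independent of $\mu$, $G$ and $\partial\tilde m_s$, so Gaussian tail bounds give the claim.

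(ii) *Such a continuation conditioned to end at $X_k$.* Consider its joint law with the actual run up to $s+L$. For the unprimed continuation, the density of this law relative to (i) is
$$\mathbb P(X_k=y\mid G,V,X_{s+L})/P_\theta(y).$$
This is at most $\exp O_\prec(1)$ by Lemma IV.1, so the claim transfers. For the primed continuation, we need the claim only under the measure weighted by $r|\varphi''|$. Its density has the extra factor $r^2|\varphi''|\le2e^\ell$, and the claim transfers again.

(iii) *The two actual paths up to $t_0$.* Lemma III.5(b) bounds the overlaps. The primed noise is independent of $\mu$. For the unprimed noise, Corollary IV.2(a) at times $t_0$ and $s$ gives $\mu\cdot\xi_{t+1}\prec1$.

Case (iii) controls $\partial\log\pi$. Next,
$$\partial\psi=r\varphi''\,\big(\partial\log P_\theta-\partial\log P'\big)(X_k).$$
Each logarithmic derivative is an average of $\mathcal D$ over paths of type (ii), and $r|\varphi''|\le2\psi$. Finally,
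$$\partial O_\theta=\sum_y\big[\varphi'\,\partial P_\theta+(\varphi-r\varphi')\,\partial P'\big].$$
By (i) and (10), this is $O_\prec(n^{-c_*})(O_\theta+e^{-\ell})$. Hence $\partial\omega\prec n^{-c_*}\omega$. For small $\varepsilon$, the first expectation in (12) is therefore at most $C\mathcal M$ in absolute value.

*Step 3: the terms $W_t$.* For $t>s$, the Markov property lets us replace $\xi_{s+1}$ by $\mu_{s,t}$ in $\mathbb E[FW_t]$. For $t_0\le t<s$, it lets us replace $\xi_{t+1}$ by $\mu_{t,s}$. In both cases the remaining noise is independent of the substituted vector. By Corollary IV.2(b), the new term is bounded by
$$C\,\frac{|Y_s\cdot X_t|}{\sqrt n}\,|N_t|\,\big(\rho^{|t-s|/2}+n^{-1/4}\big),$$
where $N_t$ is standard Gaussian given $\mathcal F$.

Let $\|\cdot\|_p$ be the $L^p$ norm given $\mathcal F$, for $2\le p\le\ell+3$, with the exceptional events discarded. For $|t-s|\le L/2$, Lemma III.5(c) bounds the $L^{2p}$ norm of the normalized overlap by $C\sqrt p$. The remaining terms total $O_\prec(n^{-1/4})$ by Lemma III.5(a). Summing the geometric series bounds the $L^p$ norm of the sum over $t\neq s$ by $Cp$.

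Now consider (13), divided by $\Phi$. Its first term has norm at most $Cp$, since $\Delta\Phi/\Phi=(|\xi_{s+1}|^2-n)/\sigma_s^2$. Given the past, Hanson–Wright bounds the $L^p$ norm of the second by $C(\sqrt p\,\|B\|_F+p\|B\|)$. Lemmas III.4(b) and III.5(a) give
$$\|B\|_F\le C\sum_{t<s}\kappa^{s-t}\frac{|Y_s\cdot m_t|}{\sqrt n},\qquad\|B\|\prec n^{-c_*}.$$
By Lemma III.5(c), this term also has norm at most $Cp$. The last two terms are $O_\prec(n^{-c_*})$, by the operator norm bounds and the identity
$$\nabla\Delta\Phi/\Phi=\xi_{s+1}(|\xi_{s+1}|^2-n-2)/\sigma_s^3.$$

Thus the total $W$ satisfies $\|W\|_p\le Cp$. Choose $p=\lceil\Lambda_\theta\rceil$. Since $\psi\le1$, Hölder's inequality gives
$$\mathbb E[\psi|W|\mid\mathcal F]\le Cp\,(2O_\theta)^{1-1/p}\le C\Lambda_\theta\,(O_\theta+e^{-\ell}).$$
Multiplying by $\omega$ and averaging completes the proof of (11).

*Step 4: integrating in $\theta$.* By (11), $\mathcal M(1)\le e^{C\ell}\mathcal M(0)$. By Lemma III.4(a), all the mean-field trajectories involved agree to within $n^{-10}$ at time $s$. The comparison of nearby Gaussians gives
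$$P_0(E)\le2\nu(E)+e^{-n},\qquad\nu(E)\le2P_0(E)+e^{-n}.\tag{14}$$

First take $\varphi=r^2/(r+M)$ and $b=-\ell$, and choose the primed run so that $P'=\nu$. By (14), $O_0\le4/M+2e^{-n}$, so $\Lambda_0\ge\log M$. Markov's inequality gives $\Lambda_1\ge c\log M$, except with probability $e^{-\ell}$. Since $(r-M)_+\le\varphi(r)$, this proves (8).

Next take $\varphi=r/(1+r)$, $b=\ell$ and $\theta'=1$. Apply (8) to the primed run with a large constant $M$. Together with (14), it shows that $\sum_y\min(P_0,P')\ge c$ with overwhelming probability. Hence $\mathcal M(0)\le C^\ell$, and $\Lambda_1\le C$ except with probability $e^{-\ell}$. Since $O_1\le\sum_y\min(P_1,P')$, this proves (9). ∎

**Theorem IV.4.** *For all $\sigma>0$, $u_{\max}$ and $d$, there are $c,C>0$ with the following property. Put $\delta=\exp(-n^c)$. With probability at least $1-\delta$ over the weights, the following hold simultaneously for all words of length at most $1/\delta$.*

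*(a) If $u$ and $u'$ share their last $k$ letters, then*
$$\|p_u-p_{u'}\|_{\rm TV}\le2e^{-k/(C\log n)}+\delta.$$

*(b) There is one measure $\lambda$ on $\{\pm1\}^n$, of mass $D\le q^{C\log n}$, such that*
$$\sum_y\big(p_u(y)-\lambda(y)\big)_+\le\delta\quad\text{for every }u.$$

*(c) If the alphabet is separated, one decoder recovers the last $\lfloor c\log n\rfloor$ letters from a single sample of $p_u$, with error at most $\delta$, whenever $u$ has at least that length.*

*Proof.* Call a word *short* if its length is at most $T_0=\lfloor\sqrt\ell\rfloor$. Put $\eta=q^{-3L}/2$, and choose $M=q^{O(\log n)}$ so that the right side of (8) is at most $\eta$.

There are at most $e^\ell$ choices of two short words and block positions. By Markov's inequality and a union bound, we may fix weights such that, for all these choices, (8) and (9) fail with conditional probability at most $e^{-\ell}$. The excluded weights have probability at most $e^{-\ell}$.

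(a) Suppose the laws of two short runs are at distance $\tau>0$ at the start of a common block. Their difference is $\tau$ times a difference of probability measures. Each of these is at most $1/\tau$ times the corresponding law. Under their product, (9) therefore fails with probability at most $e^{-\ell}/\tau^2$.

After the block, the distance is at most $(1-c)\tau+e^{-\ell}/\tau$. It never increases, and it contracts by a fixed factor while $\tau\ge e^{-\ell/3}$. Since $k\le T_0$, this proves (a) for short words, without the term $\delta$.

Now delete the first letter of a longer word. The law after its first $T_0$ letters changes by at most $2e^{-cT_0/\log n}$, and the later steps cannot increase this distance. Take $\delta=\exp(-\ell^{1/4})$ and repeat the deletion. Every $p_u$ is then within $\delta/4$ of the law for its longest short suffix. This proves (a) and reduces (b) and (c) to short words.

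(b) Split each block kernel as $P=A+E+B$. On states satisfying (8), put $A=\min(P,M\nu)$, $E=(P-M\nu)_+$ and $B=0$. On other states, put $B=P$ and $A=E=0$. Every row of $E$ has mass at most $\eta$.

Divide a short word into a prefix of length less than $3L$, followed by blocks numbered $N,\dots,1$. If $\mu$ is the law after the prefix, then
$$p_u=\sum_{j=1}^N\mu P_N\cdots P_{j+1}(A_j+B_j)E_{j-1}\cdots E_1+\mu E_N\cdots E_1.$$
The terms containing $B_j$ have total mass at most $Ne^{-\ell}$. The term containing $A_j$ is bounded by $M\nu_jE_{j-1}\cdots E_1$. This measure has mass at most $M\eta^{j-1}$ and depends only on the last $3Lj$ letters.

Let $\lambda$ be the sum of these measures over all suffixes, plus the sum of the final terms over all short words. Its mass is at most
$$\sum_{j\ge1}q^{3Lj}M\eta^{j-1}+\sum_{N\ge0}3L\,q^{3L(N+1)}\eta^N\le q^{C\log n}.$$

(c) Among short words of at least the stated length, choose one whose mean-field endpoint is nearest to $X$, and output its suffix. Let $m$ be the true endpoint and $m'$ an endpoint with a different suffix. Then
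$$|X-m'|^2-|X-m|^2=|m-m'|^2+2Y\cdot(m-m').$$
Lemma III.4(c) gives $|m-m'|\ge n^{1/4}$, while Lemma III.5(a) gives $Y\cdot(m-m')\prec|m-m'|$. The difference is therefore positive with overwhelming probability. A union bound over pairs of short words and Markov's inequality finish the proof. ∎

**Theorem IV.5.** *On the event of Theorem IV.4, every distribution on words of length at most $1/\delta$ satisfies*
$$\mathrm{IPC}_h\le D+1\quad(h\le n^c/\log q),\qquad c_j\le\frac{2D}{j}+2\delta\quad(j\ge1).$$
*For independent uniform letters from a separated alphabet, and words of length at least $h\ge c\log n$,*
$$\mathrm{IPC}_h\ge\tfrac12\,q^{\lfloor c\log n\rfloor}.$$
*In particular, for a fixed alphabet and windows in this range, $\mathrm{IPC}_h=n^{\Theta(1)}$.*

*Proof.* The inequality in Theorem IV.4(b) is preserved by averaging. There are at most $q^h$ possible laws $\bar p$, so (1) gives
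$$\mathrm{IPC}_h\le\sum_y\max\bar p(y)\le D+q^h\delta.$$

Write $p_u=\tilde p_u+r_u$, where $\tilde p_u=\min(p_u,\lambda)$. The operator defined by $\tilde p_u$ has squared Hilbert–Schmidt norm
$$\sum_y\mathbb E\,\tilde p_u(y)^2\big/\mathbb E\,p_u(y)\le D.$$
The operator defined by $r_u$ has norm at most $\sqrt\delta$, because $r_u(w)^2\le\delta\,p_u(w^2)$. Hence $\sqrt{c_j}\le\sqrt{D/j}+\sqrt\delta$.

For the lower bound, the indicators of the suffixes in Theorem IV.4(c) are orthogonal tasks. The decoding error is much smaller than the probability of each suffix, so each has capacity at least $1/2$. ∎

## V. Connections to Learning Theory

Reference [1] relates the degradation of the IPC to the fat-shattering dimension. For a random reservoir we can estimate this dimension directly, with no restriction on the computational cost of the readout.

### A. Matching bounds on the fat-shattering dimension

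**Definition V.1** [22]. A class of functions $\gamma$-*shatters* points $u^1,\dots,u^N$ if there are thresholds $t_i$ such that, for every choice of signs $\epsilon_i$, some member $f$ satisfies $\epsilon_i(f(u^i)-t_i)\ge\gamma$ for all $i$. The largest such $N$ is $\mathrm{fat}_\gamma$.

Let $\mathcal H$ consist of the functions $u\mapsto p_u(w)$, for all readouts $w:\{\pm1\}^n\to[0,1]$, on words of length at most $1/\delta$.

**Theorem V.2.** *On the event of Theorem IV.4,*
$$\mathrm{fat}_\gamma(\mathcal H)\le4q^{C\log n}/\gamma^2\qquad(\gamma\ge2\delta).$$
*For a separated alphabet, $\mathrm{fat}_{1/4}(\mathcal H)\ge q^{\lfloor c\log n\rfloor}$.*

*Proof.* For any $N$ words and independent uniform signs, Cauchy–Schwarz and $\tilde p_u\le\lambda$ give
$$\mathbb E\sup_w\sum_i\epsilon_ip_{u^i}(w)\le N\delta+\sum_y\Big(\lambda(y)\sum_i\tilde p_{u^i}(y)\Big)^{1/2}\le N\delta+\sqrt{DN}.\tag{15}$$
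If the words are $\gamma$-shattered, the left side is at least $\gamma N$. This proves the upper bound.

For the lower bound, take all words of length $\lfloor c\log n\rfloor$. Compose the decoder with any desired labeling, and use thresholds $1/2$. ∎

## VI. Discussion

### A. Input precision

The polynomial restriction depends on the alphabet being fixed. Digitizing a scalar signal to $q=n^a$ equally spaced levels, with $0<a<1/16$, gives capacity $\exp\Theta(\log^2n)$. A high-precision input therefore escapes the polynomial bound even in a random reservoir, though it remains far from using $2^n$ dimensions.

### B. Implications for learning

By (15), the Rademacher complexity of $\mathcal H$ on $N$ words is at most $\sqrt{D/N}+\delta$. For a fixed alphabet, polynomially many labeled words thus control the generalization error of all the mean responses $p_u(w)$ under a bounded Lipschitz loss, although $w$ has $2^n$ parameters. Theorem IV.5 also shows that only polynomially many eigentasks exceed any given inverse-polynomial capacity. This last statement has no restriction on delays.

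### C. Scope

The initial state is fixed before the weights are drawn, and the running time is at most $\exp(n^c)$. This covers the polynomial-time setting of [1]. We do not exclude traps reached from specially chosen states or after longer times.

We also do not bound the sum of all eigentask capacities below $\exp(-n^c)$. This is why the IPC bound restricts delays to a small power of $n$. Finally, we determine the exponent only up to constants. Its exact dependence on gain and noise remains open.

## VII. Conclusion

Noise alone does not force polynomial capacity, but noise together with random weights does. At every gain, a random threshold reservoir retains $\Theta(\log n)$ inputs. Its IPC and fat-shattering dimension are, up to a constant in the exponent, those of a delay line of that length. Access to every product of its output bits does not change this, so an exponentially large useful feature space requires weights that are not typical.

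## Appendix A: Mean-Field Contraction and Proof of Lemma III.4

Let $S$ be the span of an exploration. For $z\in S$, let $\mathsf z$ be the coordinates of $z/\sqrt n$ in its Gram–Schmidt basis. At fixed $\mathsf z$, the entries of $T_u(z)$ are independent copies of
$$F_u(\mathsf z)=\mathbb E_N\operatorname{sign}\big(\mathsf z\cdot\zeta+u\cdot\zeta'+\sqrt{\sigma^2+1-|\mathsf z|^2}\,N\big),$$
where $\zeta,\zeta'$ are standard Gaussian vectors.

Let $h_j(x)$ be the normalized Hermite coefficients of $g\mapsto\mathbb E_N\operatorname{sign}(g+x+\sigma N)$. Mehler's formula gives
$$\mathbb EF_u(\mathsf z)F_{u'}(\mathsf z')=f_{uu'}(\mathsf z\cdot\mathsf z'),\qquad f_{uu'}(r)=\sum_jr^j\,\mathbb E\,h_j(u\cdot\zeta')h_j(u'\cdot\zeta').$$
The series $f_{uu}$ has nonnegative coefficients. Since $\sigma>0$, we have $f_{uu}(1)<\kappa_0$ for some $\kappa_0<1$, uniformly in $|u|\le u_{\max}$.

Apply Bernstein's inequality on a net of mesh $n^{-10}$, which has $\exp(\ell^{O(1)})$ points. With overwhelming probability,
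$$T_u(z)\cdot T_{u'}(z')/n=f_{uu'}(z\cdot z'/n)+O(n^{-1/3}),\tag{A1}$$
uniformly in the inputs and in $z,z'\in S$ of norm at most $\sqrt n$. The same holds after at most one derivative in each of $\mathsf z,\mathsf z'$, since the summands remain smooth and subexponential.

Equip the ball $|z|^2<n$ with the Klein metric
$$\|p\|_z^2=\frac{|p|^2}{1-|z|^2/n}+\frac{(z\cdot p)^2}{n(1-|z|^2/n)^2}.$$
Its geodesics are segments, and orthogonal projections do not increase its distance. On any smaller ball of proportional radius, it is uniformly comparable to the Euclidean metric.

We obtain a contraction by a Schwarz–Pick argument. Write $f=f_{uu}$. The series $(\kappa_0-f(r))/(1-r)$ has positive coefficients, so it defines a positive definite kernel. By Cauchy–Schwarz, the mixed second derivative of the logarithm of such a kernel is nonnegative on the diagonal. With $r=(\mathsf z+x\mathsf p)\cdot(\mathsf z+x'\mathsf p)$, this gives at $x=x'=0$
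$$-\partial_x\partial_{x'}\log(\kappa_0-f(r))\le-\partial_x\partial_{x'}\log(1-r).$$

If $\dot F$ is the derivative of $F_u$ along $\mathsf p$, the left side equals
$$\frac{\|\dot F\|_2^2}{\kappa_0-f}+\frac{\langle F_u,\dot F\rangle^2}{(\kappa_0-f)^2}.$$
Now use $\kappa_0-f\le\kappa_0(1-f)$ and (A1). For a fixed $\kappa\in(\sqrt{\kappa_0},1)$, we obtain $|T_u(z)|^2\le\kappa n$, and
$$\|dT_u(z)p\|_{T_u(z)}\le\kappa\|p\|_z\qquad\big(z,p\in S,\ |z|^2\le(1+\kappa)n/2\big).\tag{A2}$$
Including both trajectories in the exploration proves (a).

For (b), take an independent standard Gaussian vector $g$. Add to the exploration the successive tangent vectors used to compute $\Theta_tg$. By (A2), $|\Theta_tg|\le C\kappa^{s-t}\sqrt n$ with overwhelming probability. Given the weights, the Paley–Zygmund inequality gives $|\Theta_tg|\ge\|\Theta_t\|_F/2$ with probability at least $3/16$. This proves the Frobenius bound.

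We also have $\|\Theta_t\|\le C^{s-t}$ when $\|J\|\le3$. Use this when $s-t$ is at most a small multiple of $\log n$, and use the Frobenius bound otherwise. This gives the operator bound.

For (c), the linear Hermite coefficient of $F_u(\mathsf z)$ is
$$\sqrt{2/\pi}\;(\mathsf z,u)\big/\sqrt{1+\sigma^2+|u|^2}.$$
By Bessel's inequality, $\|F_u(\mathsf z)-F_{u'}(\mathsf z')\|_2$ is at least $c|u-u'|$. When $u=u'$, it is at least $c|\mathsf z-\mathsf z'|$. Iterating (A1) from the last differing letter gives $|m-m'|^2/n\ge n^{-1/4}$, provided that letter lies within a sufficiently small multiple of $\log n$ of the end. ∎

## Appendix B: Fluctuations and Proof of Lemma III.5

We first work in a slightly more general setting. Let $\mathcal E$ be an exploration whose span $S$ contains an initial state and its mean-field trajectory. Run $\ell^{O(1)}$ copies of (2) from that state with fresh noise.

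Index the pairs (copy, time) by $a,b$, ordered by time. Their times are $t,t'$, and $a^+$ is the successor of $a$. Put $z_a=\Pi X_a$ and $w_a=X_a-z_a$. Continuing Gram–Schmidt gives
$$Jw_a=\sum_b\gamma_{ab}\zeta_b.$$
Here $(\gamma_{ab})$ is the Cholesky factor of $(w_a\cdot w_b/n)$ over positive times. The $\zeta_b$ are independent standard Gaussian vectors, independent of $\mathcal E$ and the noise. At time zero, $w_a=0$.

Thus $X_{a^+}$ is the value at $(z_a,\gamma_a)$ of
$$S_a(z,\gamma)=\operatorname{sign}\Big(Jm_t+Vu_{t+1}+\theta_tJ(z-m_t)+\theta_t\sum_b\gamma_b\zeta_b+\sigma_t\xi_{a^+}\Big),$$
where $z\in S$ and $|\gamma|^2=1-|z|^2/n$.

Given $\mathcal E$, at fixed parameters, this vector has independent coordinates. Call its mean $T_a(z)$, and put $R_a=S_a-T_a(z)$. For $t\ne s$ we have $T_a=T_{u_{t+1}}$. For $t=s$, the map $T_a$ is $C$-Lipschitz and sends $m_t$ to $m_{t+1}$.

Hoeffding's inequality gives, uniformly in the parameters,
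$$|\Pi R_a|\prec1,\qquad R_a\cdot R_b-\mathbb ER_a\cdot R_b\prec\sqrt n,\qquad R_a\cdot w\prec1+|w|,\tag{B1}$$
where $w=T_b(z')-m_{t'+1}$. Expectations here are at fixed parameters.

To justify uniformity, use a net of mesh $n^{-10}$. Rounding changes each field by at most $n^{-5}$. Simultaneously at all net points, only $O_\prec(1)$ fields lie that close to zero. Rounding therefore changes only $O_\prec(1)$ signs.

*Coarse bounds.* By (A2) and (B1), the Klein distances satisfy
$$\operatorname{dist}(z_{a^+},m_{t+1})\le\kappa\operatorname{dist}(z_a,m_t)+O_\prec(1).$$
The first term is absent at time zero, and $\kappa$ is replaced by $C$ at the single time $s$. Hence $|\Pi Y_a|\prec1$. It follows that $|w_{a^+}-R_a|\prec1$ and $|w_a|^2=nv_t+O_\prec(\sqrt n)$.

For $a\ne b$, the Gaussian fields in $S_a$ and $S_b$ have correlation at most $\alpha^2|\cos(w_a,w_b)|$ in absolute value, where $\alpha^2=1/(1+\sigma^2)$. The cosine is read as zero if either time is zero. Gebelein's inequality, summed over coordinates, gives
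$$|\mathbb ER_a\cdot R_b|\le\alpha^2|\cos(w_a,w_b)|\,\big(n\sqrt{v_{t+1}v_{t'+1}}+O_\prec(\sqrt n)\big).\tag{B2}$$
The cosines therefore contract, up to an error $O_\prec(n^{-1/2})$ per step. This gives $Y_a\cdot Y_b\prec\sqrt n$ and proves (a).

*Sharp bounds.* By the coarse bounds, the Cholesky factor equals $\operatorname{diag}(\sqrt{v_t})+O_\prec(n^{-1/2})$. Let $\bar R_a$ be $R_a$ evaluated at $z=m_t$ and at the corresponding row of this diagonal matrix. Given $\mathcal E$, the $\bar R_a$ are independent, and their coordinates are independent, centered and bounded.

For parameters allowed by the coarse bounds, the expected number of signs that differ from this reference is $O_\prec(\sqrt n)$. Bernstein's inequality on the same net gives, for $a\neq b$,
$$m_{t'}\cdot(R_a-\bar R_a)\prec n^{1/4},\qquad R_a\cdot R_b-\bar R_a\cdot\bar R_b-\mathbb ER_a\cdot R_b\prec n^{1/4}.$$

For positive times, put $\varrho_{tt'}=(v_{t+1}v_{t'+1}/v_tv_{t'})^{1/2}$. By (B1) and (B2),
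$$|Y_{a^+}\cdot Y_{b^+}|\le\alpha^2\varrho_{tt'}|Y_a\cdot Y_b|+|\bar R_a\cdot\bar R_b|+O_\prec(n^{1/4}).\tag{B3}$$
For $t<s$, the differentiated form of (A1) similarly gives
$$|Y_{a^+}\cdot m_{t'+1}|\le\kappa\varrho_{tt'}|Y_a\cdot m_{t'}|+|\bar R_a\cdot m_{t'+1}|+O_\prec(n^{1/4}).\tag{B4}$$
For the coefficient in (B4), Cauchy–Schwarz on the Hermite series gives
$$f'_{uu'}(m_t\cdot m_{t'}/n)^2\le f'_{uu}(1-v_t)\,f'_{u'u'}(1-v_{t'}),$$
and convexity gives $f'_{uu}(r)(1-r)\le\kappa_0(1-f_{uu}(r))$.

Suppose $s\ge L$ and $|t-s|\le L/2$. Iterate (B3) and (B4) backward $\lfloor L/4\rfloor$ times. The factors $\varrho$ telescope, and the coarse bounds make the remaining overlaps negligible. With overwhelming probability, the variable $Z$ of each copy satisfies
$$|Z|\le1+C\sum_j\max(\kappa,\alpha^2)^j\,Z_j,$$
where each $Z_j$ is a sum of at most two terms of the form $|\bar R\cdot m|/\sqrt n$ or $|\bar R\cdot\bar R'|/\sqrt n$. Given $\mathcal E$, the right side is subgaussian with a constant parameter, and it is independent across copies.

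Use $N=\ell^K$ copies. They are also independent given $(G,\mathcal E)$, so
$$\mathbb E\big[\mathbb P(|Z|>x\mid G,\mathcal E)^N\big]\le(Ce^{-cx^2})^N+e^{-\ell^{K+3}}.$$
Apply Markov's inequality and take a union over integers $x\le C\sqrt n$. With overwhelming probability,
$$\mathbb P(|Z|>x\mid G,\mathcal E)\le Ce^{-cx^2}+e^{1-\ell^3}\quad\text{for all }x.\tag{B5}$$

*Restarting at $t_0$.* For (b) and (c), let $\mathcal E$ contain the given exploration, the run up to $t_0$, and the mean-field trajectory restarted from $X_{t_0}$. By Lemma III.4(a), this trajectory is within $n^{-10}$ of the original one from time $t_0+L/2$ onward.

The choice of trajectory affects the dynamics only at step $s$. By the comparison of nearby Gaussians, it changes conditional probabilities by at most a factor $2$ and an additive $e^{-n}$. The coarse bound on $\Pi Y_s$ now gives (b), and (B5) gives (c). ∎
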